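\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage[a4paper,left=2.5cm,right=2.5cm,top=3cm,bottom=2cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newenvironment{proof}{{\sc Proof:}}{~\hfill$\Box$\medskip}
\def\Z{\mathbb{Z}}
\def\one{\mathbf{1}}
\def\eps{\varepsilon}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\err}{err}
\begin{document}

\title{Wigner matrices on high-dimensional tori, the bulk roots of matching polynomials and the semicircle law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The expected characteristic polynomial of a Wigner matrix is a Hermite polynomial. If the entries are confined to the edges of a discrete torus, it is the matching polynomial of the torus, and its root distribution converges to the matching measure of the lattice. Ab\'ert, Csikv\'ari and Hubai conjectured that the matching measure of $\Z^d$ is absolutely continuous. We prove this in high dimension, away from the centre and the edges of the spectrum: for $\eps>0$ and $d\ge d_0(\eps)$ the measure, scaled by $\sqrt{2d}$, has a density on $\eps\le|x|\le2-\eps$, which is within $O(1/d)$ of the semicircle density. We also show that, as $d\to\infty$, every gap between consecutive roots in this range is asymptotic to the Hermite spacing, uniformly in the size of the torus. Both results hold on $|x|\le 2-\eps$ for band matrices in any fixed dimension $d\geq3$, when the band width $W$ is large independently of the volume. The error in the density is then $O(W^{-1/2})$.
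\end{abstract}

\section{Introduction}

A natural way to attach a deterministic spectrum to a random symmetric matrix is to take the roots of its expected characteristic polynomial. For a Wigner matrix this is a rescaled Hermite polynomial \cite{FG}. Kornyik and Michaletzky \cite{KM} gave two proofs of the semicircle law for its roots and found the first correction to their moments. Hermite roots in fact obey this law on the smallest scale: in the bulk each single gap is asymptotically the one predicted by the density \cite{Sz}. We ask whether such rigidity survives when the matrix lives on a lattice, so that each row has a bounded number of nonzero entries while the size tends to infinity.

\begin{definition}
Let $V=(\Z/L\Z)^d$ and $n=L^d$, and let $G$ be one of the following $\Delta$-regular graphs on $V$.
\begin{itemize}
\item[{\rm(I)}] The nearest neighbour torus, with $L\ge3$ and $\Delta=2d$. Here we put $W=1$.
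\item[{\rm(II)}] The band graph: $d\ge3$ is fixed, $L\ge2W+1$, and $u\sim v$ if $0<\|u-v\|_\infty\le W$.
\end{itemize}
Put $P_{uv}=1/\Delta$ for $u\sim v$ and $P_{uv}=0$ otherwise. A Wigner matrix on $G$ is a real symmetric matrix $X$ whose entries are centred and independent up to symmetry, with $EX_{uv}^2=P_{uv}$.
\end{definition}

Expanding the determinant, as Godsil and Gutman \cite{GG} did, gives the rescaled matching polynomial
\[
p_n(x):=E\det[xI-X]=\sum_{M}(-1/\Delta)^{|M|}x^{n-2|M|},
\]
where $M$ runs over the matchings of $G$. In case (II) with $L=2W+1$ the graph is complete, and we get back the Hermite polynomial. The roots of $p_n$ are real and lie in $[-2,2]$ by a theorem of Heilmann and Lieb \cite{HL}. They are the Yang--Lee zeros of the monomer-dimer model. As $L\to\infty$ their empirical distribution $\mu_n$ converges weakly to a measure $\mu$, the rescaled \emph{matching measure} of the infinite lattice (see \cite{ACFK} and \cite[Theorem 1.2]{ACH}).

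Ab\'ert, Csikv\'ari and Hubai \cite{ACH} showed that the matching measure of $\Z^d$ has no atoms, and conjectured that it is absolutely continuous. Bencs and M\'esz\'aros \cite{BM} excluded atoms for all infinite connected vertex-transitive graphs. For finite ones Ku and Chen \cite{KC} had proved that the roots are simple. It is also known that $\mu$ tends weakly to the semicircle law as $\Delta\to\infty$ (see \cite{Fr}), but this gives no information on small scales at fixed degree. We know of no published proof that the matching measure of $\Z^d$ has an absolutely continuous part for any $d\ge2$. For eigenvalues, an analogue of our problem was solved by Disertori, Pinson and Spencer \cite{DPS}, who treated the averaged density of states of a particular Gaussian band matrix in dimension three.

Our first theorem states that, for large fixed $\Delta$, the measure $\mu$ is absolutely continuous in the bulk, with density uniformly close to the semicircle density. The bulk is $\eps\le|x|\le2-\eps$ in case (I) and $|x|\le2-\eps$ in case (II), and the required degree depends on $\eps$. This proves the conjecture for large $d$ outside three short intervals. Inside these intervals, and for small $d$, we do not settle it.

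Our second theorem determines each individual gap in the bulk, up to a factor which tends to $1$ as $\Delta\to\infty$. No relation between $\Delta$ and the volume is needed.

The proof starts from a self-consistent equation, as for local laws of random matrices \cite{EKYY}. This only reaches a distance from the real axis which is a power of $1/\Delta$. To go further we construct a diffusion on the vertex and edge weights, along which the Stieltjes transforms are martingales and the spectral parameter drifts away from the real axis. The idea is related to the random characteristics of von Soosten and Warzel \cite{vSW}. The drift has the form of the complex Langevin equation \cite{Pa}, and adapting the noise so that it annihilates a given vector is a device of stochastic localization \cite{EKZ}.

\section{The semicircle law for the density of the roots}

Let $\rho_{sc}(x)=\frac1{2\pi}\sqrt{4-x^2}$ on $[-2,2]$, and let $m(z)=\int\rho_{sc}(t)(z-t)^{-1}dt$ for $\im z>0$, extended continuously to the real axis. Then $m+1/m=z$, $|m|\le1$ and $\im m(x)=-\pi\rho_{sc}(x)$. We fix $0<\eps<1$ and use the following parameters:
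\[
\begin{array}{c|c|c|c|c}
 & I_\eps & \delta & \eta_0 & \ell_0\\ \hline
\text{(I)} & \{\eps\le|x|\le2-\eps\} & d^{-1} & d^{-7} & d\\
\text{(II)} & \{|x|\le2-\eps\} & W^{-1/2} & W^{-2} & \lceil W^{1/4}\rceil
\end{array}
\]
Constants $C,c,\Delta_0>0$ may depend on $\eps$, and in case (II) on $d$, but never on $L$.

\begin{theorem}\label{density}
Let $G$ be of type {\rm(I)} or {\rm(II)} with $\Delta\ge\Delta_0$. Then for every $L$, every $x\in I_\eps$ and every $C/n\le\eta\le\eta_0$,
\begin{equation}\label{local}
\left|\int\frac{d\mu_n(t)}{x+i\eta-t}-m(x)\right|\le C\left(\delta+e^{-cn\eta}\right).
\end{equation}
Moreover, $\mu$ is absolutely continuous on $I_\eps$, and $|d\mu/dx-\rho_{sc}|\le C\delta$ almost everywhere on $I_\eps$.
\end{theorem}

\begin{proof}
We prove an estimate which is stable under small changes of the weights in a box and under arbitrary changes outside it. Lemmas \ref{tree}--\ref{initial} establish it at height $\eta_0$. Lemma \ref{flow} then allows us to divide the height by six at the price of doubling the box.

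Throughout, $\Delta$ is large. Since $\mu_n$ is symmetric we fix $x\in I_\eps$ with $x\ge0$. By compactness, for $0\le\eta\le2$ the number $m=m(x+i\eta)$ satisfies
\begin{equation}\label{mbounds}
-\im m\ge c,\quad |1-m^2|\ge c,\qquad\text{and in case (I) also}\quad \re(1/m)\ge c,\quad|1-m^4|\ge c.
\end{equation}
In particular $m'=m^2/(m^2-1)$ is bounded.

A \emph{weighting} $\omega=(z,s)$ assigns a number $z_u$ with $\im z_u>0$ to each vertex and a number $s_e\ge0$ to each edge. Put
\[
Z=\sum_M\ \prod_{e\in M}(-s_e)\prod_{u\text{ not covered by }M}z_u,
\]
and let $Z_U$ be the same sum for $G-U$. With $\partial_u=\partial/\partial z_u$ we have $\partial_uZ=Z_u$, and
\begin{align}
&\partial_u^2Z=0,\qquad \partial Z/\partial s_{uw}=-\partial_u\partial_wZ,\label{heat}\\
&Z_U=z_uZ_{U\cup u}-\sum_{q\sim u}s_{uq}\,\partial_qZ_{U\cup u}\qquad(u\notin U).\label{rec}
\end{align}
Fix $v\in V$. Let $J$ be the symmetric matrix indexed by the self-avoiding paths starting at $v$, with the following nonzero entries. If $\pi$ ends at $q$, then $J_{\pi,\pi}=z_q$, and $J_{\pi,\pi u}=-\sqrt{s_{uq}}$ for each one-step extension $\pi u$. The imaginary part of $J$ is positive definite, so $J$ is invertible. Write $s(\pi)$ for the product of the edge weights along $\pi$, and set
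\[
\Psi(\pi)=\sqrt{s(\pi)}\,\frac{Z_\pi}Z,\qquad g_v=\frac{Z_v}Z,\qquad b_v=-\im g_v,\qquad T_{vq}=\sum_{\pi\text{ ends at }q}|\Psi(\pi)|^2 .
\]
The first lemma goes back to \cite{HL} and to Godsil's path tree \cite{Go}. We include its short proof.

\begin{lemma}\label{tree}
We have $Z\ne0$ and $J\Psi=e_v$, the unit vector of the one-vertex path. Furthermore
\begin{equation}\label{ward}
b_v=\sum_q T_{vq}\im z_q,\qquad \Big|g_v\Big(z_v-\sum_{q\sim v}s_{vq}g_q\Big)-1\Big|\le\sum_{q\sim v}s_{vq}T_{vq},
\end{equation}
and $|g_v|\le1/\im z_v$. If $\im z_u\ge\eta>0$ on a set $B$ and $\eta'\ge\eta$, then adding $i(\eta'-\eta)$ to all $z_u$, $u\in B$, moves $g_v$ by at most $\log(\eta'/\eta)$ in the hyperbolic metric of the lower half-plane.
\end{lemma}
\begin{proof}
By (\ref{rec}), $J$ maps the vector $(\sqrt{s(\pi)}Z_\pi)$ to $Ze_v$. So $Z=0$ would force $Z_v=0$. As this holds for any graph, $Z\neq0$ by induction on the number of vertices. The imaginary part of $\Psi^*J\Psi=\bar g_v$ is the identity in (\ref{ward}), and $T_{vv}=|g_v|^2$ gives the bound on $g_v$. Differentiating $g_v=e_v^TJ^{-1}e_v$ gives $\partial_qg_v=-\sum_{\pi\text{ ends at }q}\Psi(\pi)^2$, so $|\partial_qg_v|\le T_{vq}$. By (\ref{rec}) the expression estimated in (\ref{ward}) equals $\sum_q s_{vq}\partial_qg_v$. Finally, when $ih$ is added on $B$, we have $|dg_v/dh|\le\sum_{q\in B}T_{vq}\le b_v/(\eta+h)$, which integrates to the last claim.
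\end{proof}

Let $B(v,\ell)=\{u:\|u-v\|_\infty\le\ell W\}$. We call $\omega$ \emph{$(\eta,\kappa)$-regular} on a set $B$ if
\[
\im z_u\ge\eta,\qquad|z_u-x-i\eta|\le\kappa,\qquad|\Delta s_{uq}-1|\le\kappa\qquad\text{for all }u\in B,\ q\sim u.
\]
Nothing is assumed about the other weights. Put $\err_u=|g_u(x+i\eta-(Pg)_u)-1|$. With $m=m(x+i\eta)$ and $f=g-m$ we have
\begin{equation}\label{dyson}
f_u=mg_u(Pf)_u+O(\err_u).
\end{equation}
If $\omega$ is $(\eta,\kappa)$-regular on $B(u,1)$ with $\kappa\le1$, and $|g|\le2$ there, then (\ref{ward}) gives
\begin{equation}\label{err}
\err_u\le C\kappa+2\sum_qP_{uq}T_{uq},\qquad \sum_qP_{uq}T_{uq}\le\frac2{\Delta\eta}.
\end{equation}
We next show that (\ref{dyson}) is stable, with a loss of only $\sqrt d$. Put $R=\log^2\Delta$ and $r=\lceil R\sqrt d\,\rceil$.

\begin{lemma}\label{stable}
Let $D_0>0$ be a sufficiently small constant, $0\le\eta\le2$, $m=m(x+i\eta)$ and $\delta\le\sigma\le\delta^{3/4}$. If $|g_u-m|\le D_0$ on $B(v,r+1)$ and $\err_u\le\sigma$ on $B(v,r)$, then $|g_v-m|\le C\sqrt d\,\sigma$.
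\end{lemma}
\begin{proof}
Let $j_0=2$ in case (I) and $j_0=1$ in case (II). We first claim that for each constant $\vartheta>0$ there is a constant $K$ such that, for $k=\lceil K\sqrt d\,\rceil$ and large $\Delta$,
\begin{equation}\label{tv}
\|P^{k+j_0}-P^k\|_{\infty\to\infty}\le\vartheta .
\end{equation}

In case (I) let $E_k$ denote expectation for a simple random walk of $k$ steps. Let $U$ count the coordinates in which the walk makes exactly one step in each direction, and let $U_0$ count the unused coordinates. Put $\alpha=(k+1)(k+2)/(4d)$. The numbers of steps in the $2d$ directions are multinomial. Deleting a cancelling pair therefore gives, for any function $F$ of the endpoint,
\[
E_{k+2}[UF]=\alpha E_k[FU_0/d],\qquad E_{k+2}[U(U-1)]\le\alpha^2 .
\]
Since $d-k\le U_0\le d$ under $E_k$, we get $E_{k+2}(U/\alpha-1)^2\le1/\alpha+2k/d$. The norm in (\ref{tv}) is thus at most $k/d+(1/\alpha+2k/d)^{1/2}$, which tends to $2/K$.

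In case (II), $P$ is within $2/\Delta$ of the walk whose $d$ coordinates make independent uniform steps in $\{-W,\dots,W\}$. After $k$ steps on $\Z$, a coordinate has a unimodal distribution with maximum at most $C/(W\sqrt k)$, by Fourier inversion. A shift by at most $W$ changes it by at most $C/\sqrt k$ in $\ell^1$. So the norm is at most $C/\sqrt k+Ck/\Delta$, and (\ref{tv}) follows.

Now suppose that $|f|\le D$ and $\err\le\sigma$ on $B(u,k+3)$, where $\sigma\le D\le D_0$. On $B(u,k+2)$ equation (\ref{dyson}) gives $f=m^2Pf/(1-mPf)+O(\sigma)$. The M\"obius map
\[
\phi(t)=\frac{t}{1+mt/(m^2-1)}\qquad\text{satisfies}\qquad\phi\Big(\frac{m^2t}{1-mt}\Big)=m^2\phi(t).
\]
By (\ref{mbounds}) it is bi-Lipschitz near $0$, with bounded second derivative. Put $\varphi=\phi(f)$ and $\mathcal V=P|\varphi|^2-|P\varphi|^2$. Then $0\le\mathcal V\le CD^2$, and $\mathcal V$ is comparable to the variance of $f$ over the neighbours. Taylor's formula gives $\phi(Pf)=P\varphi+O(\mathcal V)$, so
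\begin{equation}\label{linear}
\varphi=m^2P\varphi+O(\mathcal V+\sigma).
\end{equation}
Hence $|\varphi|^2\le P|\varphi|^2-\mathcal V+CD(\mathcal V+\sigma)$. For small $D_0$ this yields $\mathcal V\le2(P|\varphi|^2-|\varphi|^2)+CD\sigma$, and by telescoping
\[
\sum_{j=0}^{k+1}(P^j\mathcal V)_u\le C(D^2+k\sigma).
\]
Iterating (\ref{linear}) we obtain $\varphi_u=m^{2j}(P^j\varphi)_u+O(D^2+k\sigma)$ for $j\le k+2$. The cases $j=k$ and $j=k+j_0$ give
\[
(1-m^{2j_0})\varphi_u=m^{2k+2j_0}\big((P^{k+j_0}-P^k)\varphi\big)_u+O(D^2+k\sigma).
\]
Thus $|f_u|\le C(\vartheta D+D^2+k\sigma)$, with $C$ independent of $\vartheta$. For small $\vartheta$ and $D_0$ this is at most $D/2+Ck\sigma$. We apply this bound $\lceil\log_2\Delta\rceil$ times, starting with $D=D_0$ and shrinking the radius by $k+3$ each time. The total loss of radius is less than $r$, and $1/\Delta\le\sigma$, so the lemma follows.
\end{proof}

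In case (II) the second bound of (\ref{err}) is at most $\delta$ for all $\eta\ge\eta_0$. In case (I) it is far too weak, and the next lemma replaces it. Let $\omega_{u,t}$ be the weighting obtained from $\omega$ by adding $ts_{uq}$ to $z_q$ for every $q\sim u$.

\begin{lemma}\label{return}
In case {\rm(I)} let $\eta_0\le\eta\le2$, and let $\omega$ be $(\eta,D_0)$-regular on $B(v,16)$, where $D_0$ is a sufficiently small constant. Suppose that $|g_q(\omega_{u,t})-m(x+i\eta)|\le D_0$ for all $u,q\in B(v,16)$ and $0\le t\le R$. Then $\sum_qP_{vq}T_{vq}\le C/d$.
\end{lemma}
\begin{proof}
Write $\tau_q=T_{vq}$. By (\ref{ward}), $\sum_{q\in B(v,16)}\tau_q\le2d^7$, and the same bound holds for each $\omega_{u,t}$ in the hypothesis. We claim that
\begin{equation}\label{sub}
\tau_u\le C(P\tau)_u+4\cdot\one_{u=v}+1/d\qquad(u\in B(v,15)).
\end{equation}
This is clear for $u=v$, so let $u\ne v$. Put $\gamma(t)=e^{-tz_u}Z(\omega_{u,t})/Z(\omega)$. Then
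\[
\gamma'/\gamma=-z_u+\sum_{q\sim u}s_{uq}g_q(\omega_{u,t})=-1/m+O(D_0),
\]
so $|\gamma|+|\gamma'|\le Ce^{-ct}$ on $[0,R]$ by (\ref{mbounds}).

Let $S$ be the diagonal matrix with entry $s_{uq}$ at the paths ending at $q\sim u$, and zero elsewhere. Let $\Psi_t$ be the vector $\Psi$ of $\omega_{u,t}$, and put $\Phi_t=S^{1/2}\Psi_t$. From $(J+tS)\Psi_t=e_v$ we get
\[
\Phi_t=(I+t\Gamma)^{-1}\Phi_0,\qquad\Gamma=S^{1/2}J^{-1}S^{1/2}.
\]
We regard $\Gamma$ as an operator on the range of $S$, where $(\Gamma-\Gamma^*)/2i$ is negative definite.

Let $\pi$ be a path which avoids $u$ and ends at a neighbour of $u$. By (\ref{rec}),
\[
-\frac d{dt}\Big(e^{-tz_u}Z_{\pi u}(\omega_{u,t})\Big)=e^{-tz_u}Z_\pi(\omega_{u,t}).
\]
Integrating against $\chi(t)=\min(1,R-t)$ gives
\[
\Psi_0(\pi u)=\int_0^R\chi\gamma\,\Phi_t(\pi)\,dt+\int_{R-1}^R\gamma\,\Psi_t(\pi u)\,dt .
\]
Taking the Euclidean norm over these $\pi$ we obtain
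\[
\sqrt{\tau_u}\le\|F(\Gamma)\|\,\|\Phi_0\|+Ce^{-cR}d^{7/2},\qquad F(\zeta)=\int_0^R\frac{\chi\gamma\,dt}{1+t\zeta}=-\int_0^Rt\,(\chi\gamma)'\,\frac{\log(1+t\zeta)}{t\zeta}\,dt .
\]
For $\im\zeta<0$ the last fraction is bounded by $C+2k(t|\zeta|)$, where $k(y)=\one_{[1/2,2]}(y)\big|\log|1-y|\big|$. As $t^2e^{-ct}$ is bounded and $\int k(y)\,dy/y<\infty$, it follows that $|F|\le C$ on the lower half-plane. Von Neumann's inequality \cite{vN}, transferred from the disc by the Cayley transform, says that $\|F(\Gamma)\|\le\sup_{\im\zeta<0}|F(\zeta)|$. Since $\|\Phi_0\|^2\le2(P\tau)_u$ and $R=\log^2(2d)$, this proves (\ref{sub}).

Iterating (\ref{sub}) fifteen times and using $(P^j)_{vv}\le1/(2d)$ for $j\geq1$, we find
\[
(P\tau)_v\le C/d+C(P^{16}\tau)_v\le C/d+Cd^7\max_q(P^{16})_{vq}.
\]
A walk of $16$ steps from $v$ to $q$ uses the at most $16$ coordinates in which $v$ and $q$ differ. It uses at most $8$ others, since each of them is used at least twice. So there are at most $Cd^8$ such walks, and $(P^{16})_{vq}\le Cd^{-8}$.
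\end{proof}

\begin{lemma}\label{initial}
If $\omega$ is $(\eta_0,\delta)$-regular on $B(v,\ell_0)$, then with $m=m(x)$ and $f=g-m$ we have
\[
|f_v|\le C_1\sqrt\delta,\qquad|f_v-m^2(Pf)_v|\le C_1\delta
\]
for a constant $C_1$.
\end{lemma}
\begin{proof}
Fix $D_0\le1$ suitable for Lemmas \ref{stable} and \ref{return}. Choose $2=h_0>h_1>\dots>h_K=\eta_0$ with $K\le C\log\Delta$ and $h_j/h_{j+1}\le1+c_0$, where $c_0$ is a constant much smaller than $D_0$. Put
\[
\sigma_j=\delta\,(1+(K-j)R),\qquad r_j=2(j+1)r .
\]
Then $\sigma_j=o(\delta^{3/4})$, $\sqrt d\,\sigma_j=o(1)$ and $r_K+1\le\ell_0$. We prove by induction on $j$ that, for all $v$ and all $\omega$ which are $(h_j,\sigma_j)$-regular on $B(v,r_j)$,
\begin{equation}\label{first}
\err_v\le C\sigma_j,\qquad|g_v-m(x+ih_j)|\le C\sqrt d\,\sigma_j .
\end{equation}
For $j=0$ we have $|g_u|,|m|\le1/2$ on the box. So (\ref{err}) bounds the error, and (\ref{dyson}) is a contraction with factor $1/4$. Iterating it $r$ times gives (\ref{first}).

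Let $\omega$ be $(h_{j+1},\sigma_{j+1})$-regular on $B(v,r_{j+1})$. Let $\omega'$ be $\omega$ itself or, in case (I), any $\omega_{u,t}$ with $u\in B(v,2r)$ and $0\le t\le R$. In the latter case $ts_{uq}\le R\delta$, so $\omega'$ is always $(h_{j+1},\sigma_j)$-regular on this box. Adding $i(h_j-h_{j+1})$ on the box makes it $(h_j,\sigma_j)$-regular, and then (\ref{first}) applies at each $q\in B(v,2r)$. By the last claim of Lemma \ref{tree},
\[
|g_q(\omega')-m(x+ih_{j+1})|\le o(1)+Cc_0\le D_0\qquad(q\in B(v,2r)).
\]
Now (\ref{err}), together with Lemma \ref{return} in case (I), gives $\err\le C\sigma_{j+1}$ on $B(v,r)$ for $\omega$. Lemma \ref{stable} completes the step. The constants do not grow with $j$, because the previous step enters only through $D_0$.

For $j=K$ we get $\err_v\le C\delta$, and $|g_u-m(x+i\eta_0)|\le C\sqrt d\,\delta\le C\sqrt\delta$ on $B(v,1)$. Insert this in (\ref{dyson}) and use $|m(x+i\eta_0)-m(x)|\le C\delta$.
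\end{proof}

We come to the main step. It expresses $g$, up to a small error, as an average of its values further from the real axis.

\begin{lemma}\label{flow}
Let $B=B(v,\ell)$ with an integer $\ell\ge1$, and let $N=|B|$, $0<\theta\le1$ and $0<h_-\le h_+$. Let $\Omega$ be the set of all $(z,s)$ obtained from $\omega$ by
\begin{itemize}
\item adding $y_u+ih$ to $z_u$ for $u\in B$, where $y_u\in[-\theta,\theta]$ and $h\in[-h_-,h_+]$ is common to all $u$;
\item changing $\Delta s_e$ by at most $\theta$ for each edge $e$ inside $B$.
\end{itemize}
Let $\Omega_+$ be its face $h=h_+$. Suppose that $\Omega$ consists of weightings, and that $b_u\ge\beta>0$ and $|g_u|\le\Lambda$ on $\Omega$ for all $u\in B$. Then the vector $(g_u(\omega))_{u\in B}$ lies within
\begin{equation}\label{loss}
4\Lambda\left(e^{-2\beta Nh_-}+N\exp\Big(-\frac{c\,\theta^2}{d\ell^2h_+}\Big)\right)
\end{equation}
of the convex hull of $\{(g_u(\omega'))_{u\in B}:\omega'\in\Omega_+\}$ in the maximum norm. Here the constants may also depend on $\beta$ and $\Lambda$.
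\end{lemma}
\begin{proof}
Let $E(B)$ be the set of edges inside $B$. For a real function $\varphi$ on $B$ with mean $\bar\varphi$ we have the Poincar\'e inequality
\begin{equation}\label{poincare}
\sum_{u\in B}(\varphi_u-\bar\varphi)^2\le\frac{C_2d\ell^2}\Delta\sum_{uw\in E(B)}(\varphi_u-\varphi_w)^2 .
\end{equation}
In case (I) this holds because the Laplacian of a product of paths with at most $k$ vertices each has spectral gap at least $4/k^2$. In case (II) cut $B$ into a grid of cells with sides between $W/4$ and $W/2$. Distinct points of the same or of adjacent cells are neighbours. This bounds the variances within the cells and the differences of adjacent cell averages, and we apply the previous fact to the cell averages.

Put $\lambda=C_2\Lambda^2Nd\ell^2/\Delta$ and $\bar b=N^{-1}\sum_{u\in B}b_u$. At each point of $\Omega$ define a real symmetric matrix $Q$ on $B$ by
\[
y^TQy=\lambda\sum_{uw\in E(B)}\Big(\frac{y_u}{b_u}-\frac{y_w}{b_w}\Big)^2-N\bar b\sum_{u\in B}\frac{y_u^2}{b_u}.
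\]
Its off-diagonal entries vanish outside $E(B)$, and
\begin{equation}\label{Q}
Qb=-N\bar b\,\one,\qquad\sum_w|Q_{uw}|\le CNd\ell^2 .
\end{equation}
Moreover $Q+\one\one^T$ is positive semidefinite. Indeed, for $y_u=b_u\varphi_u$ its quadratic form equals
\[
\lambda\sum_{uw\in E(B)}(\varphi_u-\varphi_w)^2-\frac12\sum_{u,w\in B}b_ub_w(\varphi_u-\varphi_w)^2,
\]
which is nonnegative by (\ref{poincare}).

Let $\xi=(\xi_u)_{u\in B}$ and $\xi_0$ be independent real Brownian motions. Starting from $\omega$, let the weights in $B$ evolve by
\begin{equation}\label{sde}
dz=\frac{(Q+\one\one^T)^{1/2}d\xi+i\one\,d\xi_0}N+\frac{Qg}{N^2}\,dt,\qquad ds_{uw}=\frac{Q_{uw}}{N^2}\,dt .
\end{equation}
By (\ref{Q}) all the $\im z_u$ change by the same amount $h$, and
\begin{equation}\label{height}
N\,dh=d\xi_0+\bar b\,dt .
\end{equation}
So (\ref{sde}) is an equation for the real coordinates $(y,h,s)$ of the compact box $\Omega$. Its coefficients are continuous. After a bounded continuous extension it has a weak solution, by Skorokhod's existence theorem. We stop it when it reaches the boundary of $\Omega$, and at the latest at time $t_*=6Nh_+/\beta$.

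We claim that each $g_q$, $q\in B$, is a martingale. Freeze $Q$ at its current value and put
\[
\mathcal D=\frac12\sum_{u,w\in B}Q_{uw}\partial_u\partial_w+\sum_{uw\in E(B)}Q_{uw}\frac\partial{\partial s_{uw}} .
\]
By (\ref{heat}) we have $\mathcal DZ=0$, and hence $\mathcal DZ_q=0$. The function $g_q$ is holomorphic in $z$, and $dz_u\,dz_w=N^{-2}Q_{uw}\,dt$. By It\^o's formula its drift is $N^{-2}$ times
\[
\mathcal Dg_q+\sum_{u,w\in B}Q_{uw}g_w\,\partial_ug_q=\frac{\mathcal D(g_qZ)-g_q\mathcal DZ}Z=0 .
\]
Since $g_q$ is bounded, the claim follows. Thus $g_q(\omega)$ is the expectation of the stopped value.

It remains to bound the probability of stopping outside $\Omega_+$. By (\ref{height}) we have $Nh\ge\xi_0(t)+\beta t$. So $h$ reaches $-h_-$ with probability at most $e^{-2\beta Nh_-}$. Survival until $t_*$ requires $\xi_0(t_*)\le-5Nh_+$, which has probability at most $e^{-25\beta Nh_+/12}\le e^{-2\beta Nh_-}$.

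By (\ref{Q}), up to time $t_*$ the change of $\Delta s_e$, the total drift of $y_u$ and the quadratic variation of $y_u$ are all at most $Cd\ell^2h_+$. We may assume that this is at most $\theta/2$, since otherwise (\ref{loss}) exceeds $2\Lambda$ for small $c$. Then the edge weights never reach the boundary. By the exponential martingale inequality, some $|y_u|$ reaches $\theta$ with probability at most $2N\exp(-c\theta^2/(d\ell^2h_+))$.

Finally, the conditional expectation of the stopped vector, given that we stop in $\Omega_+$, lies in the convex hull. It differs from the full expectation by at most $2\Lambda$ times the sum of these three probabilities.
\end{proof}

We can now finish the proof of the theorem. From here on $m=m(x)$ and $f=g-m$. Choose constants $\beta,\Lambda$ so that every point $g$ within hyperbolic distance $\log12$ of the disc $\mathcal K=\{\zeta:|\zeta-m|\le|\im m|/2\}$ satisfies $-\im g\ge\beta$ and $|g|\le\Lambda$. Define
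\[
\ell_j=2^j\ell_0,\qquad\eta_j=6^{-j}\eta_0,\qquad\theta_j=(0.9)^j\delta/40,\qquad\kappa_0=\delta,\qquad\kappa_{j+1}=\kappa_j-2\theta_j .
\]
Then $\kappa_j\ge\delta/2$ and $\eta_j\le\theta_j$. Let $e_j$ be the quantity (\ref{loss}) for
\begin{equation}\label{choice}
\ell=\ell_j,\qquad\theta=\theta_j,\qquad h_-=\eta_{j+1}/2,\qquad h_+=\eta_j-\eta_{j+1},
\end{equation}
and put $\mathcal E_j=e_0+\dots+e_{j-1}$. Because $d\ge3$, the volume $N_j=|B(v,\ell_j)|$ satisfies
\[
N_j\eta_{j+1}\ge\min\big(n\eta_{j+1},\ (4/3)^j\delta^{-2}/6\big),\qquad\log N_j\le d\,(j+\log(3\ell_0W)).
\]
Also $\theta_j^2/(d\ell_j^2\eta_j)$ is at least $c(1.2)^jd^2$ in case (I), and at least $c(1.2)^jW^{1/2}$ in case (II). Summing, we get
\[
\mathcal E_j\le\delta+Ce^{-\beta n\eta_j}\qquad\text{whenever }n\eta_j\ge1 .
\]
Hence there is a constant $K_0\geq1$ such that $C_1\sqrt\delta+\mathcal E_j\le|\im m|/2$ whenever $n\eta_j\ge K_0$. For these $j$ we claim that every $\omega$ which is $(\eta_j,\kappa_j)$-regular on $B(v,\ell_j)$ satisfies
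\begin{equation}\label{second}
|f_v|\le C_1\sqrt\delta+\mathcal E_j,\qquad|f_v-m^2(Pf)_v|\le C_1\delta+2\mathcal E_j .
\end{equation}

For $j=0$ this is Lemma \ref{initial}. Let $\omega$ be $(\eta_{j+1},\kappa_{j+1})$-regular on $B'=B(v,2\ell_j)$, and form the set $\Omega$ for $B=B(v,\ell_j)$ with the parameters (\ref{choice}). Every $\omega'\in\Omega$ is $(\eta_j/12,\kappa_j)$-regular on $B'$. Adding $11i\eta_j/12$ on $B'$ makes it $(\eta_j,\kappa_j)$-regular on $B(u,\ell_j)$ for each $u\in B$, and then $g_u\in\mathcal K$ by (\ref{second}). By Lemma \ref{tree}, $\omega'$ itself has $b_u\ge\beta$ and $|g_u|\le\Lambda$ on $B$. So Lemma \ref{flow} applies. The weightings in $\Omega_+$ are $(\eta_j,\kappa_j)$-regular on $B$ and satisfy (\ref{second}). Both inequalities in (\ref{second}) are convex conditions on $(g_u)_{u\in B}$. They therefore hold for $\omega$ with $\mathcal E_j+e_j$ in place of $\mathcal E_j$, which completes the induction.

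Now let $6K_0/n\le\eta\le\eta_0$, and suppose that for all vertices $u$ and edges $e$
\begin{equation}\label{class}
\im z_u\ge\eta,\qquad|z_u-x|\le\delta/4,\qquad|\Delta s_e-1|\le\delta/4 .
\end{equation}
Taking $j$ with $\eta_j\le\eta<6\eta_j$ in (\ref{second}), we obtain for every $v$
\begin{equation}\label{global}
|f_v|\le C(\sqrt\delta+e^{-cn\eta}),\qquad|f_v-m^2(Pf)_v|\le C(\delta+e^{-cn\eta}).
\end{equation}
For the constant weighting $z_u=x+i\eta$, $s_e=1/\Delta$, translation invariance gives $g_v=p_n'(x+i\eta)/(np_n(x+i\eta))$ for all $v$. The second bound in (\ref{global}) and $|1-m^2|\ge c$ then give (\ref{local}).

Finally apply (\ref{local}) with $\eps/2$ in place of $\eps$, and let $L\to\infty$. For every $0<\eta\le\eta_0$, the Poisson integral of $\mu$ at height $\eta$ is within $C\delta$ of $\rho_{sc}$ on $I_{\eps/2}$. These Poisson integrals converge weakly to $\mu$ as $\eta\to0$, and the last assertion of the theorem follows.
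\end{proof}

\begin{remark}
Since $\eps$ is arbitrary, in both cases $\mu$ tends to the semicircle law in total variation as $\Delta\to\infty$. In particular the mass of the singular part of the matching measure of $\Z^d$ tends to $0$ as $d\to\infty$.
\end{remark}

\section{The distance between consecutive roots}

Theorem \ref{density} does not yet separate individual roots. A second application of Lemma \ref{flow} improves the exponent $c$ in (\ref{local}), and the better exponent forces equal spacing. Denote the roots of $p_n$ by $x_1\le\dots\le x_n$.

\begin{theorem}\label{gaps}
For every $0<\eps<1$ there is a $\Delta_0$, depending also on $d$ in case {\rm(II)}, with the following property. If $G$ is of type {\rm(I)} or {\rm(II)} and $\Delta\ge\Delta_0$, then for every $L$ and every root $x_j\in I_\eps$ we have $1<j<n$ and
\[
\Big|\,n\rho_{sc}(x_j)\,|x_{j\pm1}-x_j|-1\Big|\le\eps .
\]
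\end{theorem}

\begin{proof}
Suppose that there is a sequence of counterexamples with $\Delta\to\infty$. By symmetry and compactness we may assume that $x_j\ge0$ and $m(x_j)\to m=a-ib$, where $b>0$. Then $\rho_{sc}(x_j)\to b/\pi$. Along the sequence $n\delta\to\infty$ and $n\eta_0\to\infty$, because $n\ge3^d$ in case (I) and $n\ge W^3$ in case (II).

Choose $Y_0\ge6K_0$ so large that the term $Ce^{-cY_0}$ from (\ref{global}) is at most $b/8$, and put
\[
F_n(\zeta)=\frac{p_n(x_j+\zeta/n)}{|p_n(x_j+iY_0/n)|}.
\]
Then $F_n'/F_n$ is the value of $g_v$ for the constant weighting $z_u=x_j+\zeta/n$, $s_e=1/\Delta$. By (\ref{global}), $F_n$ is locally bounded on $\im\zeta\ge Y_0$. Its roots are real, so on each vertical line $|F_n|$ is an increasing function of $|\im\zeta|$. Thus $F_n$ is locally bounded on the whole plane. Along a subsequence it converges locally uniformly to a real entire function $F$, which has no zeros in $\im\zeta\ge Y_0$.

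Fix $\zeta$ with $\im\zeta>Y_0$, and a number $Y\ge\im\zeta$. Apply Lemma \ref{flow} to the above constant weighting, with
\[
B=V,\qquad\ell=\lceil L/W\rceil,\qquad\theta=\delta/8,\qquad h_-=(\im\zeta-Y_0)/n,\qquad h_+=Y/n .
\]
For large $\Delta$ all of $\Omega$ satisfies (\ref{class}) with $x=x_j$ and $\eta=Y_0/n$. By (\ref{global}) we may therefore take $\beta=3b/4$ and $\Lambda=2$. On $\Omega_+$ the same estimate gives $|g_v-m|\le Ce^{-cY}+o(1)$. In both cases $\theta^2/(d\ell^2h_+)\ge cn^{1/3}/Y$, so the second term of (\ref{loss}) tends to $0$. Passing to the limit and then letting $Y\to\infty$, we find
\[
\left|\frac{F'(\zeta)}{F(\zeta)}-m\right|\le8\,e^{-\frac32b(\im\zeta-Y_0)}\qquad(\im\zeta>Y_0).
\]
Integration shows that $\log(e^{-m\zeta}F(\zeta))$ has a finite limit as $\im\zeta\to\infty$, the same on all vertical lines. So for some $A\ne0$, uniformly in $\re\zeta$,
\[
e^{-a\zeta}F(\zeta)=e^{-ib\zeta}\Big(A+O\big(e^{-\frac32b\im\zeta}\big)\Big)\qquad(\im\zeta\ge Y_0).
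\]
Consider the real entire function
\[
H(\zeta)=e^{-a\zeta}F(\zeta)-Ae^{-ib\zeta}-\bar Ae^{ib\zeta}.
\]
It is $O(e^{-b|\im\zeta|/2})$ for $|\im\zeta|\ge Y_0$. It is bounded in the remaining strip, by the monotonicity of $|F|$ on vertical lines. By Liouville's theorem $H=0$, that is,
\[
F(\zeta)=2|A|\,e^{a\zeta}\cos(b\zeta-\arg A).
\]
Since $F(0)=0$, the zeros of $F$ are the integer multiples of $\pi/b$, and they are simple. By Hurwitz's theorem $x_{j\pm1}$ exist and $n(x_{j\pm1}-x_j)\to\pm\pi/b$. This contradicts the choice of the sequence.
\end{proof}

\begin{remark}
For $L=2W+1$ in case {\rm(II)}, Theorem \ref{gaps} is the classical bulk spacing of the roots of the Hermite polynomial. Its content is that the same spacing persists, up to the factor $1\pm\eps$, when $\Delta\ge\Delta_0$ is kept fixed and $n\to\infty$.
\end{remark}

\section{Concluding remarks}

The identity between the expected characteristic polynomial and the Hermite polynomial needs equal variances for all off-diagonal entries. On the lattices considered here the identity fails, but in the bulk and for large degree both the density and the spacing of the Hermite roots survive, up to errors which do not grow with the volume. Below the height $\eta_0$ the proof used only Lemma \ref{tree}, the identities (\ref{heat}), a Poincar\'e inequality, and volume growth faster than quadratic. The last of these is the reason for the assumption $d\ge3$.

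We have not treated $\Z^d$ for small $d$, the neighbourhoods of the edges, or the neighbourhood of $0$ in case (I). Near $\pm2$ the quantity $1-m^2$ is small, and near $0$ the quantity $1+m^2$ is small, which matters on a bipartite lattice. Our stability estimate degenerates at these points. At the edges the density is expected to have a Yang--Lee singularity whose exponent depends on the dimension \cite{KF}.

\end{document}
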